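# Sharp Sample Complexity for Top-k Arm Identification with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification of the $k$ best among $K$ arms, with rewards from a one-parameter exponential family and unknown means. For a fixed instance, the optimal sample complexity is known to be asymptotic to $\log(1/\delta)/\Gamma^*$. We determine the leading term when $K$, $k$, the means and $\delta$ vary together. It is $(1-\delta)V$, where $V$ is the value of a convex program that adds one explicit constraint per arm to the usual allocation problem. We give an algorithm with a non-asymptotic guarantee whose constants do not depend on $K$, $k$, $\delta$ or the gaps, and a local lower bound. The two bounds match to first order unless the iterated logarithm of the smallest gap is significant. For two Gaussian groups of equal size, the classical formula is correct up to $k=1/\delta$ and too small beyond that point.

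## 1 Introduction

Screening studies in genetics, drug discovery and simulation ask for the $k$ best among $K$ alternatives, and both numbers can run into the thousands. In the bandit model of this task, the player samples one arm at a time and must return the top $k$ arms with error probability at most $\delta$. In such studies, $\log K$ is seldom small compared with $L=\log(1/\delta)$.

For a fixed instance, the cost of identification is well understood. Wang, Yang and You [17, Theorem 4.2] extended Track-and-Stop [10] to $k>1$. Assuming that the optimal allocation is continuous, they proved $\limsup_{\delta\to0}\mathbb E[\tau]/L\le\alpha/\Gamma^*$ for $\alpha\in(1,e/2)$, where $\Gamma^*$ is the value of a max-min allocation problem. The factor $\alpha$ and the continuity assumption can be removed [4, 13, 20]. Finite-confidence bounds appear in [5, 15], and [6] determines the fixed-instance constant for very general models. These results do not identify the leading term when $K$ grows quickly. Their remainders grow with $K$, and the standard stopping thresholds add a term of order at least $\log K$ to $L$.

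A second line of work allows any $K$ but gives up constant factors. For Gaussian rewards, [16] and [3] showed that each arm must pay for the number of its competitors, and [3] matched this bound up to doubly logarithmic factors. For $k=1$, the instance-wise order was recently settled in [1, 19]. Sharp constants with many arms are available in sequential support recovery, where the two possible reward distributions are known [14, 18]. To our knowledge, the leading constant for top-$k$ identification with unknown means and growing $K$ has not been determined.

**Main contributions.**

1. We define a convex program with value $V$ and prove a local lower bound with leading term $(1-\delta)V$ (Theorem 2.1).
2. We give a stopping rule whose pairwise threshold does not depend on $K$ or $k$ (Lemma 4.1).
3. We give an algorithm whose expected sample size is at most $(1+O(\varepsilon))(1-\delta)V$, plus a remainder containing neither $L$ nor $\log K$ (Theorem 4.2). This recovers the guarantee of [17] with $\alpha=1$, and it remains sharp however fast $K$ and $k$ grow (Corollary 4.3).

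## 2 Complexity Measures of Top-k Identification with Many Arms

Let $1\le k<K$. The rewards of arm $a$ are i.i.d. with density $p_{\theta_a}$, independently across arms. The densities belong to a non-degenerate one-parameter canonical exponential family whose natural parameter ranges over an open interval. Write $d(x,y)=\mathrm{KL}(p_x,p_y)$.

We measure means on the scale $(0,1)$, through a fixed increasing smooth diffeomorphism, and still call $\theta_a$ the mean. This changes neither the top set nor the divergences. On compact sets it changes gaps only by bounded factors.

An *instance* is a vector $\theta\in(0,1)^K$ with a unique top-$k$ set $\mathcal I$. The bottom set is $\mathcal J=[K]\setminus\mathcal I$. List the top means as $u_1\le\dots\le u_k$ and the bottom means as $v_1\ge\dots\ge v_{K-k}$. The *rank* $\rho_a$ is the index of arm $a$ in its own list, with ties broken in a fixed way. Moving a mean *inward* means lowering a top mean or raising a bottom mean. For $i\in\mathcal I$ and $j\in\mathcal J$, put
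$$\Delta_i=\theta_i-v_1,\qquad \Delta_j=u_1-\theta_j,\qquad \Delta=u_1-v_1,\qquad H=\sum_a\Delta_a^{-2}.$$
An algorithm with stopping time $\tau$ and answer $\hat{\mathcal I}$ is *$\delta$-correct* if $\mathbb P_\theta(\tau<\infty,\hat{\mathcal I}\ne\mathcal I)\le\delta$ for every instance.

**Conventions.** Throughout, $\delta\le1/2$, the number $1/\varepsilon$ is an integer at least $32$, and $\gamma=1+\varepsilon$. Bounds on sample sizes concern instances in $[b,1-b]^K$, where $b\in(0,1/2)$ is arbitrary and unknown to the algorithm. The letter $\kappa$ denotes constants that depend only on the family, the scale and $b$, and may change from line to line. We write
$$\omega_\varepsilon(x)=\log\frac{2+\log(1/x)}{\varepsilon},\qquad m^\circ=\lceil(1-2\varepsilon)m\rceil .$$

**The classical measure.** For $N\in[0,\infty)^K$, let
$$C_{i,j}(N)=\min_{\theta_j\le y\le\theta_i}\{N_i\,d(\theta_i,y)+N_j\,d(\theta_j,y)\}.$$
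As in [17], $\Gamma^*$ is the maximum of $\min_{i\in\mathcal I,j\in\mathcal J}C_{i,j}(\psi)$ over probability vectors $\psi$.

**The new measure.** Define the *floors*
$$F_i=\max_{m\le K-k}\frac{L+\log m}{d(\theta_i,v_m)}\quad(i\in\mathcal I),\qquad F_j=\max_{m\le k}\frac{L+\log m}{d(\theta_j,u_m)}\quad(j\in\mathcal J),$$
and the convex program
$$V=V(\theta,L)=\min\Big\{\sum_aN_a:\ C_{i,j}(N)\ge L\ \text{ for all }i\in\mathcal I,\ j\in\mathcal J,\quad N_a\ge F_a\ \text{ for all }a\Big\}.\tag{1}$$
Up to constant factors, the floors are the per-arm lower bounds of [16, 3]. We show that, joined with pair constraints at level exactly $L$, they also give the right constant.

**Lower bound.** An algorithm can be tailored to one labelled instance, so we average locally. Let $\Pi_\varepsilon(\theta)$ be the law of the instance produced by three steps.

1. Move each mean inward so that its gap is rounded down to the nearest number of the form $\Delta\gamma^n$, $n=0,1,\dots$. This leaves $u_1$ and $v_1$ fixed.
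2. Move each mean further inward by a fraction of its rounded gap. The fractions are independent and uniform on $[0,\varepsilon]$.
3. Relabel the arms uniformly at random.

This law has a density. Before relabelling, no mean moves by more than $2\varepsilon\Delta_a$.

**Theorem 2.1.** *Every $\delta$-correct algorithm satisfies*
$$\mathbb E_{\vartheta\sim\Pi_\varepsilon(\theta)}\,\mathbb E_\vartheta[\tau]\ \ge\ (1-\delta)V(\theta,L)-\kappa H\,\omega_\varepsilon(\Delta).$$
*If the means take at most $D$ distinct values, then the average of $\mathbb E[\tau]$ over the relabellings of $\theta$ itself is at least $(1-\delta)V(\theta,L)-\kappa H\log(2D)$.*

All proofs are in the appendices.

## 3 The Allocation Problem with Floors

### 3.1 Structure of the optimal value

**Proposition 3.1.** *For $L\ge\log2$, the following hold.*

*(a) $L/\Gamma^*\le V\le(L+\log K)/\Gamma^*$.*

*(b) $V\ge\sum_aF_a\ge HL/\kappa$.*

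*(c) For $x\ge0$, adding $\kappa x/\Delta_a^2$ to every $N_a$ raises each of $C_{i,j}(N)$, $N_id(\theta_i,\theta_j)$ and $N_jd(\theta_j,\theta_i)$ by at least $x$. Hence $V(\theta,L+x)\le V(\theta,L)+\kappa Hx$.*

*(d) If means are moved inward and the two sides stay separated, then neither $V$ nor any floor decreases.*

*(e) Suppose that the ordered means of an instance $\tilde\theta$ satisfy, for all $m$,*
$$\tilde u_m\ge u_{m^\circ}-5\varepsilon(u_{m^\circ}-v_1),\qquad \tilde v_m\le v_{m^\circ}+5\varepsilon(u_1-v_{m^\circ}).$$
*Then $V(\tilde\theta,L)\le(1+\kappa\varepsilon)V(\theta,L)$.*

By part (e), it is enough to learn the ordered means with small relative errors in both value and rank. We never need accurate estimates for all arms simultaneously.

### 3.2 When the classical allocation fails

**Example 1.** Take Gaussian arms with one common top mean and one common bottom mean. Let $d$ be the divergence between them, so that $C_{i,j}(N)=d\,N_iN_j/(N_i+N_j)$.

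If $K=2k$, then symmetry and convexity give
$$V=\frac Kd\max\{2L,\ L+\log k\},\qquad \frac L{\Gamma^*}=\frac{2KL}{d}.$$
The two values agree exactly when $k\le1/\delta$. For $k=\delta^{-t}$ with $t>1$, their ratio is $(1+t)/2$.

The floors can also change the optimal proportions. Let $K=5k$ and $k=\delta^{-3/4}\ge8$. In units of $L/d$, the classical solution gives $3$ to each top arm and $3/2$ to each bottom arm. Program (1) gives $7/3$ and $7/4$. The share of the top arms falls from $1/3$ to $1/4$, so merely raising the classical allocation to the floors is not optimal.

## 4 A Top-k Arm Identification Algorithm

There are two obstacles to attaining $V$. First, a union bound over pairs would raise the pair constraints in (1) from $L$ to $L+\log(k(K-k))$. Second, a separate pilot run is too expensive, because finding $\mathcal I$ with constant confidence can already cost a constant fraction of $V$. Sections 4.1 and 4.2 address these in turn.

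### 4.1 A stopping rule that counts competitors

Let $Y_{a,1},Y_{a,2},\dots$ be the rewards of arm $a$, and let $T_a$ be its current number of pulls. With $\ell(n)=2\log(2+2\log_\gamma n)$, define the evidence that $\theta_a$ exceeds $y$ as
$$Z^+_{a,n}(y)=\Big[\frac1\gamma\sup_{x\ge y}\sum_{t\le n}\log\frac{p_x}{p_y}(Y_{a,t})-\ell(n)\Big]_+,\qquad Z_a^+(y)=\max_{1\le n\le T_a}Z^+_{a,n}(y).$$
Define $Z^-_{a,n}$ and $Z^-_a$ in the same way, with the supremum over $x\le y$. Set $(Z^+,Z^-)=(\infty,0)$ for $y\le0$ and $(Z^+,Z^-)=(0,\infty)$ for $y\ge1$. Put
$$c=\varepsilon^3L+6\log(1/\varepsilon),\qquad L'=L+11\log(1/\varepsilon).$$

For a set $S$ of $k$ arms, let
$$n^-(y)=\#\{j\notin S:Z_j^-(y)<c\},\qquad n^+(y)=\#\{i\in S:Z_i^+(y)<c\}.$$
We call $S$ *certified* if, for all $i\in S$, $j\notin S$ and $y\in(0,1)$,
$$Z_i^+(y)+Z_j^-(y)\ge\gamma L',\tag{2}$$
$$Z_i^+(y)\ge\gamma\Big(L'+\log\frac{n^-(y)}2\Big),\qquad Z_j^-(y)\ge\gamma\Big(L'+\log\frac{n^+(y)}2\Big),\tag{3}$$
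where $\log0=-\infty$. Condition (2) is a version of Chernoff's rule [10] with no union bound over the $K$ arms. Condition (3) makes up for this omission.

**Lemma 4.1.** *For every instance and every sampling rule, the probability that a set other than $\mathcal I$ is ever certified is at most $\delta$.*

### 4.2 The Rank-and-Stop algorithm

The first stage computes upper bounds $\bar v_m$ on $v_m$ and lower bounds $\underline u_m$ on $u_m$, working from large ranks toward rank one. Apart from a negligible total, it never pulls an arm much beyond that arm's own floor. Its samples therefore count toward the final allocation. As in median elimination [7], each round tolerates some misplaced arms.

A round has a rank $r$, a resolution $w$, and a window $[A,B]$ with endpoints in $w\mathbb Z$. Within a round we use three terms.

- Arm $a$ is *above* $y$ if $Z_a^+(y)\ge c$ and $Z_a^+(\min\{y,\bar v_m\})\ge c+\gamma\log(m/r)$ for all $r<m\le K-k$.
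- Arm $a$ is *below* $y$ if $Z_a^-(y)\ge c$ and $Z_a^-(\max\{y,\underline u_m\})\ge c+\gamma\log(m/r)$ for all $r<m\le k$.
- A point $x\in w\mathbb Z\cap[A,B]$ is a *position* of $a$ if two conditions hold: $x=A$ or $a$ is above $x-w$; and $x=B$ or $a$ is below $x+w$.

**Algorithm 1** (one attempt, with inputs $\delta$ and $\varepsilon$)

*Stage 1.* Pull each arm once. Set $w=\varepsilon$, $[A,B]=[0,1]$, $r=K$, $\bar v_m=+\infty$ for $m\le K-k$, and $\underline u_m=-\infty$ for $m\le k$. While $r\ge1$, perform the following round.

1. Pull each arm $a$ until it has a position, and call one such position $x_a$.
2. Let $r'=r-\lfloor\varepsilon r\rfloor$. Let $A'$ be the $(k+r')$-th largest position, or $A$ if $r'>K-k$. Let $B'$ be the $(k+1-r')$-th largest position, or $B$ if $r'>k$.
3. If $B'-A'\ge w/\varepsilon$, *accept*. Set $\bar v_r\leftarrow\min\{\bar v_r,A'+w\}$ and $\underline u_r\leftarrow\max\{\underline u_r,B'-w\}$, where these entries exist. Then set $(A,B,r)\leftarrow(A',B',r-1)$.
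4. Otherwise, *refine*. Set $(A,B,w,r)\leftarrow(A'-w/\varepsilon,\ B'+w/\varepsilon,\ w/2,\ K)$. Draw and discard one reward, so that the loop cannot run forever without sampling.

*Stage 2.* Let $S$ consist of the $k$ arms with the largest positions in the last round.

5. Check that all $\bar v_m$ and $\underline u_m$ lie in $(0,1)$, and that $n^-(\bar v_m)\le2m-2$ and $n^+(\underline u_m)\le2m-2$ for all $m$. If not, abort without an answer.
6. Let $\tilde\theta$ have ordered means $\tilde u_m=(1-\varepsilon)\underline u_m+\varepsilon\bar v_1$ and $\tilde v_m=(1-\varepsilon)\bar v_m+\varepsilon\underline u_1$. Solve (1) for $(\tilde\theta,L')$. Denote the entries for $\tilde u_m$ and $\tilde v_m$ by $\tilde N_m^+$ and $\tilde N_m^-$.
7. Keeping all earlier samples, pull each $i\in S$ until $T_i\ge\gamma^2\tilde N^+_m$ and $Z^+_{i,T_i}(\tilde u_m)>0$ for some $m$. Pull each $j\notin S$ until $T_j\ge\gamma^2\tilde N^-_m$ and $Z^-_{j,T_j}(\tilde v_m)>0$ for some $m$. Return $S$.

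To control the expected cost, we interleave independent attempts at geometrically decreasing speeds, a device taken from [2]. The initial guess below is the standard way to gain the factor $1-\delta$.

**Algorithm 2** (Rank-and-Stop)

1. With probability $(1-\varepsilon)\delta$, stop at once and return an arbitrary set.
2. Otherwise, let attempt $n=1,2,\dots$ be Algorithm 1 with confidence parameter $\varepsilon\delta2^{-n}$ and its own samples. In cycle $t=1,2,\dots$, attempt $n$ draws one reward if $\varepsilon^{-(n-1)}$ divides $t$ and the attempt has not aborted. Return the first answer produced.

### 4.3 Sample complexity guarantee

**Theorem 4.2.** *Rank-and-Stop is $\delta$-correct. For all $K$, $k$, $\delta$, $\varepsilon$ and every instance $\theta\in[b,1-b]^K$,*
$$\mathbb E_\theta[\tau]\ \le\ (1+\kappa\varepsilon)(1-\delta)\,V(\theta,L)+\kappa R_\varepsilon,\qquad\text{where}\quad R_\varepsilon=\frac1{\varepsilon^2}\sum_a\frac{\omega_\varepsilon(\Delta_a)}{\Delta_a^2}.$$

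For fixed $\theta$, take $\varepsilon\asymp L^{-1/3}$. Proposition 3.1(a) then gives $\limsup_{\delta\to0}\mathbb E_\theta[\tau]/L\le1/\Gamma^*$, the known optimal form of the bound in [17]. The new content is that the bound stays sharp when the instance varies.

**Corollary 4.3.** *Consider any sequence of problems $(K,k,\theta,\delta)$ with means in $[b,1-b]$, along which*
$$\xi:=\frac{V(\theta,L)}{H\log(2+\log(1/\Delta))}\to\infty.$$
*Let $\varepsilon\to0$ with $\varepsilon^{-2}\log(1/\varepsilon)=o(\xi)$. Then*
$$\inf_{\delta\text{-correct algorithms}}\ \mathbb E_{\vartheta\sim\Pi_\varepsilon(\theta)}\,\mathbb E_\vartheta[\tau]=(1+o(1))(1-\delta)V(\theta,L).$$
*Rank-and-Stop has expected sample size at most $(1+o(1))(1-\delta)V(\theta,L)$, both at $\theta$ and uniformly on the support of $\Pi_\varepsilon(\theta)$. The condition $\xi\to\infty$ holds in each of the following cases.*

*(i) $L/\log(2+\log(1/\Delta))\to\infty$, with no restriction on $K$ and $k$.*

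*(ii) $\Delta$ is bounded away from zero and $\Lambda=L+\log\min\{k,K-k\}\to\infty$. Here $\delta$ may be fixed, and one may take $\varepsilon\asymp\Lambda^{-1/3}$.*

**Remark 1.** An iterated logarithm of the gap is unavoidable in Theorem 4.2, even for $K=2$ [8].

## 5 Conclusion

With many arms, the leading term of the top-$k$ sample complexity is given by the classical pair constraints together with one floor per arm. Rank-and-Stop attains this value without knowing the means or any lower bound on the gaps.

The result has three limitations. When the means take very many distinct values, optimality is proved for a local average rather than at $\theta$ itself. For a fixed instance, our remainder $O(L^{2/3}\log L)$ is larger than that of [5], so the gain lies in the uniformity. Finally, the constants were chosen for the proofs, and we make no claim about practical performance. Whether a simple top-two rule can attain $V$ is an open question.

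# Appendix

Every statement about one side has a mirror image, obtained by reversing the order of the means and exchanging $k$ with $K-k$. We prove one version and use both.

## A Analysis of the Allocation Problem

### A.1 Facts about the divergence

**(D1)** The divergence $d(x,y)$ increases when either argument moves away from the other. Consequently, $C_{i,j}(N)$ does not increase when the two means move inward. Indeed, projecting $y$ onto the smaller interval makes both divergences no larger.

The function $d$ is smooth, vanishes to second order on the diagonal, and has positive second derivative there. By Taylor's formula, $d(x,y)=(x-y)^2g(x,y)$ with $g$ smooth and positive. This has two consequences.

**(D2)** Let $x\in[b/2,1-b/2]$. Then $d(x,y)\le\kappa(x-y)^2$ for $y$ in the same interval, and $d(x,y)\ge(x-y)^2/\kappa$ for all $y\in(0,1)$. The second bound follows by compactness for $y\in[b/4,1-b/4]$, and by (D1) for other $y$. We set $d(x,y)=\infty$ for $y\notin(0,1)$.

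**(D3)** Let $x'<x$ lie in $[b,1-b]$, and move each toward the other by at most $5\varepsilon(x-x')$. Then $d(x,x')$, $d(x',x)$ and the pair function $C$ of these two means shrink by a factor of at most $1+\kappa\varepsilon$.

To prove (D3), let $\Phi$ be the increasing affine map from $[x',x]$ onto the new interval. Its slope is at least $1-10\varepsilon$, and it moves points by at most $5\varepsilon$. Since $\log g$ is Lipschitz on $[b,1-b]^2$, we have $d(\Phi y,\Phi z)\ge d(y,z)/(1+\kappa\varepsilon)$ for all $y,z\in[x',x]$.

### A.2 Proof of Proposition 3.1

Taking $y$ to be an endpoint in the definition of $C_{i,j}$ gives
$$\min\{N_id(\theta_i,\theta_j),\,N_jd(\theta_j,\theta_i)\}\ge C_{i,j}(N).\tag{4}$$

(a) Without the floors, the value of (1) is $L/\Gamma^*$, by homogeneity. If $\psi^*$ attains $\Gamma^*$, then $(L+\log K)\psi^*/\Gamma^*$ is feasible by (4).

(b) Take $m=1$ in the floors and use (D2).

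(c) Let $N'_a=\kappa x/\Delta_a^2$. Both $\Delta_i$ and $\Delta_j$ are at most $\theta_i-\theta_j$, and every $y$ is at distance at least $(\theta_i-\theta_j)/2$ from one of the two means. Hence (D2) gives $C_{i,j}(N')\ge x$ for large $\kappa$. Now use (4) and $C_{i,j}(N+N')\ge C_{i,j}(N)+C_{i,j}(N')$.

(d) The ordered means also move inward, so this follows from (D1).

(e) Let $N$ be optimal for $\theta$, and let $N_q^+$ be its entry for the top arm of rank $q$. Choose $q(m)\le m^\circ$ minimizing $N_q^+$, and give the mean $\tilde u_m$ the allocation $M_m^+=N^+_{q(m)}$. Treat the bottom arms likewise.

For $q\le m^\circ$ and $q'\le p^\circ$, the hypothesis implies
$$\tilde u_m\ge u_q-5\varepsilon(u_q-v_{q'}),\qquad \tilde v_p\le v_{q'}+5\varepsilon(u_q-v_{q'}).$$
By (D1) and (D3), every pair function of $M$ at $\tilde\theta$ is at least $L/(1+\kappa\varepsilon)$. Similarly,
$$(1+\kappa\varepsilon)M_m^+d(\tilde u_m,\tilde v_p)\ge N^+_{q(m)}d(u_{q(m)},v_{p^\circ})\ge L+\log p^\circ\ge(1-5\varepsilon)(L+\log p).$$
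Thus $(1+\kappa\varepsilon)M$ is feasible for $\tilde\theta$. Finally, $f(x)=\min_{q\le\lceil x\rceil}N_q^+$ is nonincreasing, so
$$\sum_{m\le k}M_m^+=\sum_{m\le k}f((1-2\varepsilon)m)\le\frac1{1-2\varepsilon}\int_0^kf(x)\,dx\le\frac1{1-2\varepsilon}\sum_{q\le k}N_q^+.\qquad\square$$

## B Proof of Theorem 2.1

We use the change-of-measure inequality [12, Lemma 1]. For $\vartheta,\lambda\in(0,1)^K$ and $\mathcal E=\{\tau<\infty,\hat{\mathcal I}=\mathcal I\}$,
$$\sum_a\mathbb E_\vartheta[T_a]\,d(\vartheta_a,\lambda_a)\ge\mathrm{kl}(\mathbb P_\vartheta(\mathcal E),\mathbb P_\lambda(\mathcal E))\ge\mathbb P_\vartheta(\mathcal E)\log\frac1{\mathbb P_\lambda(\mathcal E)}-\log2.\tag{5}$$
Here $T_a$ counts pulls up to $\tau$, and $\mathrm{kl}$ is the Bernoulli divergence. Finiteness of $\tau$ under $\lambda$ is not needed: apply the lemma to $\min\{\tau,n\}$ and let $n\to\infty$.

We also use the following form of correctness, which allows ties.

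**(T)** For any $\lambda\in(0,1)^K$ and any arm $a^*$, the probability of returning a set that omits $a^*$ but contains an arm $a$ with $\lambda_a\le\lambda_{a^*}$ is at most $\delta$.

Indeed, $\lambda$ is a limit of instances in which $a^*$ strictly exceeds all such arms, and there these answers are wrong. Probabilities of events determined by time $n$ are continuous in $\lambda$. Letting $n\to\infty$ proves (T).

**Setup.** Suppose first that $\theta$ has at most $D$ distinct means. Fix $t\in\{0,\varepsilon\}$. Let $\vartheta=\vartheta(U)$ be obtained by moving each $\theta_a$ inward by $t\Delta_aU_a$, where the $U_a$ are independent and uniform on $[0,1]$. Its top set is still $\mathcal I$.

Absorb the random relabelling into the algorithm, which then treats the arms symmetrically. Put $N_a(U)=\mathbb E_{\vartheta(U)}[T_a]$ and $N_a=\mathbb E[N_a(U)]$. We may assume that these are finite, so $\mathbb P_\vartheta(\mathcal E)\ge1-\delta$ for almost every $U$.

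**Pair constraints.** Move $\vartheta_i$ and $\vartheta_j$ to a common value. By (5) and (T), the pair function of $N(U)$ at $\vartheta$ is at least $(1-\delta)L-\log2$. By (D1) and concavity, the pair function at $\theta$ satisfies
$$C_{i,j}(N)\ge(1-\delta)L-\log2.\tag{6}$$

**Floors.** We refine the symmetry argument of [3] so that $L$ and $\log m$ add. Fix $i\in\mathcal I$ and $m\le K-k$. There is a set $G$ of $n\ge m/D$ bottom arms with a common mean $z\ge v_m$ under $\theta$. Let $U_0$ be another independent uniform variable. Obtain $\lambda=\lambda(U,U_0)$ from $\vartheta$ by giving arm $i$ the mean $z+t(u_1-z)U_0$.

Call $U_0$ the mark of $i$, and $U_j$ the mark of $j\in G$. Under $\lambda$, the arms of $G\cup\{i\}$ with their marks are exchangeable. For each $a\in G\cup\{i\}$, consider the event that the answer is $(\mathcal I\setminus\{i\})\cup\{a\}$ and $a$ does not have the largest mark. These $n+1$ events are disjoint and equally likely. Their union has probability at most $\delta$, by (T) applied to the arm with the largest mark. Therefore, with $Q=\max_{j\in G}U_j$, the quantity
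$$\pi(U)=\int_0^Q\mathbb P_{\lambda(U,x)}(\mathcal E)\,dx$$
satisfies $\mathbb E[\pi(U)]\le\delta/(n+1)$.

For each $U$, some $x\le Q$ has $\mathbb P_{\lambda(U,x)}(\mathcal E)\le\pi(U)/Q$. The vectors $\vartheta$ and $\lambda$ differ only at arm $i$, and $d(\vartheta_i,\lambda_i)\le d(\theta_i,v_m)$ by (D1). Hence (5) gives
$$N_i(U)\,d(\theta_i,v_m)\ge(1-\delta)\log\frac{Q}{\pi(U)}-\log2.$$
Take expectations, using Jensen's inequality and $\mathbb E\log Q=-1/n$. This yields
$$N_i\,d(\theta_i,v_m)\ge(1-\delta)(L+\log m)-\log D-2.\tag{7}$$

**Conclusion.** By (6), (7), the mirror image of (7) and Proposition 3.1(c), the vector with entries
$$\frac{N_a+\kappa(2+\log D)\Delta_a^{-2}}{1-\delta}$$
is feasible for (1). Thus $\sum_aN_a\ge(1-\delta)V-\kappa H\log(2D)$. The case $t=0$ is the second claim.

For the first claim, apply the case $t=\varepsilon$ to the rounded instance in the definition of $\Pi_\varepsilon(\theta)$. It has at most $2+2\log_\gamma(1/\Delta)$ distinct means. Rounding multiplies $H$ by at most $\gamma^2$, and by Proposition 3.1(d) it does not decrease $V$. $\square$

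## C Fixed-Confidence Analysis

### C.1 Deviation bounds

Following the analysis of lil'UCB [11], we give each arm its own random deviation level,
$$s_a=\sup_{n\ge1}\max\{Z^+_{a,n}(\theta_a),\,Z^-_{a,n}(\theta_a)\}.$$
These variables are independent, because $s_a$ depends only on the reward sequence of arm $a$.

**Lemma C.1.**

*(a) If $Z^+_{a,n}(z)>0$ and $y\le z$, with $z\in(0,1)$, then $Z^+_{a,n}(y)\ge Z^+_{a,n}(z)+n\,d(z,y)/\gamma$. In particular, $Z^+_{a,n}$ and $Z_a^+$ are nonincreasing functions.*

*(b) $\mathbb P(s_a\ge x)\le e^{-x}$ for $x\ge0$.*

*(c) Let $\theta_a\in[b,1-b]$. Put $\eta_a=b\varepsilon\Delta_a/80$ and $h_a=\kappa\varepsilon^{-2}\Delta_a^{-2}(c+s_a+\omega_\varepsilon(\Delta_a))$, with $\kappa$ large enough. For all $n\ge h_a$ and $y\le\theta_a-\eta_a$,*
$$Z^+_{a,n}(y)\ge c+n\,d(\theta_a-\eta_a,y)/\gamma .$$

*Proof.* Let $\bar Y_n$ be the average of the first $n$ rewards, and let $\mu(x)$ be the expected reward under $p_x$. For $x>y$, the average log-likelihood ratio of $p_x$ to $p_y$ is an increasing affine function of $\bar Y_n$. It equals $d(x,y)$ when $\bar Y_n=\mu(x)$.

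(a) The log-likelihood is concave in the natural parameter, so $Z^+_{a,n}(z)>0$ forces $\bar Y_n>\mu(z)$. Hence $\sum_{t\le n}\log(p_z/p_y)(Y_{a,t})\ge n\,d(z,y)$. Adding this sum to the supremum that defines $Z^+_{a,n}(z)$ proves the claim.

(b) We use the peeling argument of [9]. Write the supremum defining $Z^+_{a,n}(\theta_a)$ as $nf(\bar Y_n)$, where $f$ is nondecreasing. Fix $t,n_0>0$ and a number $z$ with $f(z)>t$. Some alternative then has average log-likelihood ratio above $t$ whenever $\bar Y_n\ge z$. Ville's inequality for that likelihood ratio gives $\mathbb P(\exists n\ge n_0:\bar Y_n\ge z)\le e^{-n_0t}$. Taking the increasing union over such $z$, we obtain
$$\mathbb P(\exists n\ge n_0:f(\bar Y_n)>t)\le e^{-n_0t}.$$
If $\gamma^q\le n<\gamma^{q+1}$ and $Z^+_{a,n}(\theta_a)>x$, then $f(\bar Y_n)>\gamma^{-q}(x+\log(4(q+1)^2))$. Summing over $q\ge0$ and both signs gives $\mathbb P(s_a>x)\le(\pi^2/12)e^{-x}$, which implies (b).

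(c) Write $\eta=\eta_a$, and suppose that
$$n\eta^2\ge\kappa(c+s_a+\ell(n))\tag{8}$$
for a large constant $\kappa$. If $\bar Y_n<\mu(\theta_a-\eta/2)$, then (D2) gives
$$Z^-_{a,n}(\theta_a)\ge n\,d(\theta_a-\eta/2,\theta_a)/\gamma-\ell(n)>s_a,$$
which is impossible. So $\bar Y_n\ge\mu(\theta_a-\eta/2)$, and
$$Z^+_{a,n}(\theta_a-\eta)\ge n\,d(\theta_a-\eta/2,\theta_a-\eta)/\gamma-\ell(n)\ge c.$$
Part (a) now gives the stated inequality.

It remains to verify (8). For $n=t/\eta^2$ with $t\ge1$, we have $1+\log n\le(1+\log t)(1+2\log(1/\eta))$. Hence $\ell(n)\le\kappa\,\omega_\varepsilon(\Delta_a)+2\log(1+\log t)$, and (8) holds for all $n\ge h_a$. $\square$

Call arm $a$ *$r$-typical* if $s_a<c+\gamma\log_+(\rho_a/r)$. Let $\mathcal G_r$ be the event that at most $\lfloor\varepsilon r\rfloor$ arms are not $r$-typical, and let $\mathcal G=\bigcap_{r\ge1}\mathcal G_r$.

**Lemma C.2.** *We have $\mathbb P(\mathcal G^c)\le\varepsilon^2$ and $\mathbb P\big(\bigcup_{r\ge\varepsilon^{-4}}\mathcal G_r^c\big)\le\varepsilon^2\delta$.*

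*Proof.* By Lemma C.1(b), the expected number of arms that are not $r$-typical is at most
$$2e^{-c}\Big(r+\sum_{m>r}(r/m)^\gamma\Big)\le\frac{4re^{-c}}\varepsilon=:\nu.$$
Let $q=\lfloor\varepsilon r\rfloor+1>\varepsilon r$. Independence gives $\mathbb P(\mathcal G_r^c)\le\nu^q/q!\le(e\nu/q)^q\le p^q$, where
$$p=4e^{1-c}\varepsilon^{-2}\le\tfrac12\varepsilon^3\delta^{\varepsilon^3}.$$
Each $q$ arises from at most $1/\varepsilon$ values of $r$, so the values $q\ge q_0$ contribute at most $2p^{q_0}/\varepsilon$. Take $q_0=1$ for the first bound and $q_0=\varepsilon^{-3}+1$ for the second. $\square$

### C.2 δ-correctness

**Proof of Lemma 4.1.** Consider three events.

1. $s_a+s_{a'}<\gamma L'$ for every bottom arm $a$ and top arm $a'$ whose ranks are at most $\varepsilon^{-4}$.
2. $s_a<\gamma(L'+\log(\rho_a/4))$ for every arm $a$.
3. $\mathcal G_r$ holds for every $r\ge\varepsilon^{-4}$.

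Lemma C.1(b) gives $\mathbb E[e^{s_a/\gamma}]\le\gamma/\varepsilon$. So the first event fails with probability at most $\varepsilon^{-8}(\gamma/\varepsilon)^2e^{-L'}=\gamma^2\varepsilon\delta$. The second fails with probability at most $2\cdot4^\gamma e^{-L'}\sum_m m^{-\gamma}\le\varepsilon\delta$. By Lemma C.2, all three hold with probability at least $1-\delta$.

Suppose they hold and $S\ne\mathcal I$ is certified. Let $a$ be the bottom arm of smallest rank in $S$, and let $a'$ be the top arm of smallest rank outside $S$. If both ranks are at most $\varepsilon^{-4}$, then $Z^+_a(v_1)+Z^-_{a'}(v_1)\le s_a+s_{a'}<\gamma L'$. This contradicts (2).

Otherwise we may assume, by symmetry, that $m=\rho_a>\varepsilon^{-4}$. The bottom arms of ranks $1,\dots,m-1$ lie outside $S$ and have means at least $\theta_a$. At least $(1-\varepsilon)(m-1)\ge m/2$ of them are $(m-1)$-typical, and each of these has $Z^-_j(\theta_a)\le s_j<c$. Thus $n^-(\theta_a)\ge m/2$. Now (3) gives $s_a\ge Z_a^+(\theta_a)\ge\gamma(L'+\log(m/4))$, which contradicts the second event. $\square$

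We next record some deterministic properties of Stage 1. Always $A\le A'\le B'\le B$, so windows are nested while $w$ is unchanged. At the start of each round,
$$w/\varepsilon\le B-A\le6w/\varepsilon,\qquad\text{and}\qquad \bar v_m\le A+w,\quad \underline u_m\ge B-w\quad\text{for }m>r.\tag{9}$$
This also holds at the end of the stage, with $r=0$.

The values recorded at one resolution are monotone in the rank. Hence $\bar v_m$ is nonincreasing in $m$, and $\underline u_m$ is nondecreasing. The entries with $m=1$ are set only in the last round, which gives $\bar v_1<\underline u_1$. So $\tilde\theta$ is an instance whenever Step 5 is passed.

**Lemma C.3.** *Any set returned by Algorithm 1 is certified.*

*Proof.* Suppose that $i\in S$ finishes Step 7 with index $m$, and $j\notin S$ with index $p$. Lemma C.1(a) gives
$$Z_i^+(y)\ge\gamma\tilde N_m^+d(\tilde u_m,y)\ \text{ for }y\le\tilde u_m,\qquad Z_j^-(y)\ge\gamma\tilde N_p^-d(\tilde v_p,y)\ \text{ for }y\ge\tilde v_p.$$
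The pair constraints for $\tilde\theta$ imply (2) on $[\tilde v_p,\tilde u_m]$. The floors imply
$$Z_i^+(y)\ge\gamma(L'+\log q)\quad\text{whenever }y\le\tilde v_q.\tag{10}$$
This and its mirror image give (2) for all other $y$.

The count $n^-(y)$ is nonincreasing in $y$ and in time. If $n^-(y)\ge1$, then Step 5 forces $y<\bar v_1$. Let $q$ be the largest index with $y<\bar v_q$. Then $n^-(y)\le2q$: this follows from Step 5 at index $q+1$, and is trivial if $q=K-k$. Since $\bar v_q\le\tilde v_q$, inequality (10) gives (3). $\square$

### C.3 Accuracy of Stage 1

**Lemma C.4.** *On $\mathcal G$, the following hold for all $m\le K-k$, at the start of every round and at the end of Stage 1:*
$$v_m\le\bar v_m,\tag{11}$$
$$\min\{\bar v_m,A+w\}-v_{m^\circ}\le\max\{2w,\ 4\varepsilon(v_1-v_{m^\circ})\}.\tag{12}$$
*Every round has $A\le A'\le v_1+w$. In an accepted round, at most $2r-2$ bottom arms have $x_a>A'$.*

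*Proof.* We use induction over rounds, together with the mirror statements. Both inequalities hold initially. In a round of rank $r$, (11) has the following consequence.

**(S)** An $r$-typical arm with $\theta_a\le y$ is not above $y$, provided that it is a bottom arm or has rank at most $r$.

Indeed, if $\rho_a\le r$, then $Z_a^+(y)\le s_a<c$. If $a$ is a bottom arm of rank $m>r$, then $\theta_a\le\min\{y,\bar v_m\}$, so $Z_a^+(\min\{y,\bar v_m\})\le s_a<c+\gamma\log(m/r)$.

*Step 1: (12) holds with $A'$ in place of $A$.* Assume $A'>A$. Then at least $k+r'$ arms have positions at least $A'$, and all of them are above $A'-w$. Note that $r^\circ\le r'-\lfloor\varepsilon r\rfloor$. If $v_{r^\circ}<A'-w$, then (S) allows at most $k+r^\circ-1+\lfloor\varepsilon r\rfloor<k+r'$ arms to be above $A'-w$, a contradiction.

Hence $A'\le v_{r^\circ}+w$, which proves the claim for $m\le r$. For $m>r$, the left side of (12) is unchanged, by (9). Since $\bar v_1$ is still infinite, the case $m=1$ gives $A'\le v_1+w$.

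*Step 2: refinement preserves (12).* The new value of $A+w$ is $A'-w/\varepsilon+w/2$, in terms of the old $w$. If $4\varepsilon(v_1-v_{m^\circ})\ge2w$, then the right side of (12) is unchanged and the left side does not increase. Otherwise,
$$v_{m^\circ}>v_1-\frac w{2\varepsilon}\ge A'-w-\frac w{2\varepsilon}\ge A'-\frac w\varepsilon+\frac w2,$$
so the new left side is negative.

*Step 3: acceptance preserves (11) and (12).* Lowering $\bar v_r$ preserves (12). For (11), note that $A'<B$, so every arm with $x_a\le A'$ is below $A'+w$. Suppose that $r\le K-k$ and $v_r>A'+w$. By the mirror image of (S), every $r$-typical arm among the best $k+r$ arms has $x_a>A'$. There are at least $k+r'$ such arms, which contradicts the definition of $A'$.

*Step 4: the count.* In an accepted round, the mirror image of Step 3 shows that every top arm of rank at least $r$ has mean at least $B'-w\ge A'+w$. If such an arm is $r$-typical, then $x_a>A'$. So at least $k-(r-1)-\lfloor\varepsilon r\rfloor$ top arms have $x_a>A'$. At most $k+r'-1$ arms do so in total. This leaves at most $2r-2$ bottom arms. $\square$

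### C.4 Cost of Stage 1

**Lemma C.5.** *On $\mathcal G$, Stage 1 terminates after at most $2+\log_2(1/\Delta)$ refinements. At its end,*
$$T_a\le(1+\kappa\varepsilon)F_a+h_a+g_a+1,\qquad\text{where }g_a\ge0\text{ and }\sum_ag_a\le\kappa\varepsilon^{-2}H.$$

*Proof.* Lemma C.4 gives $\Delta\le B'-A'+2w$. A refinement therefore requires $w>\varepsilon\Delta/2$, which bounds the number of refinements. It remains to bound the number of pulls after which an arm has a position.

Call a top arm $i$ *settled* if $\theta_i\ge B-w$ and $Z_i^+(B-w)\ge c$. Define settled bottom arms by the mirror condition. A settled arm stays settled while $w$ is unchanged. Moreover,
$$\text{at most }6r\text{ arms are unsettled at the start of a round of rank }r.\tag{13}$$
This is trivial for $r=K$. For $r<K$, the previous round was accepted at rank $r+1$. By Lemma C.4 and (9), at most $2r$ bottom arms have $Z_j^-(A+w)<c$, and at most $r$ have $\theta_j>A+w$. The top arms are symmetric.

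*Case 1: settled arms.* Let $i$ be a settled top arm with $T_i\ge\max\{h_i,(1+\kappa\varepsilon)F_i\}$. Fix $m$ with $r<m\le K-k$, and put $D=\theta_i-v_{m^\circ}$. We claim that $\bar v_m\le v_{m^\circ}+4\varepsilon D$. This is clear if $\bar v_m\le v_{m^\circ}$. Otherwise, (9) gives
$$D>\theta_i-\bar v_m\ge B-A-2w\ge w/(2\varepsilon),$$
and the claim follows from (9) and (12).

Since $\eta_i\le\varepsilon D$, Lemma C.1(c) and (D3) give
$$Z_i^+(\bar v_m)\ge c+\frac{T_i}\gamma\,d(\theta_i-\eta_i,\ v_{m^\circ}+4\varepsilon D)\ge c+\gamma(L+\log m^\circ)\ge c+\gamma\log m.$$
Thus $i$ is above $B-w$, and $B$ is a position of $i$.

*Case 2: arms with $\Delta_a\ge20w/\varepsilon$.* For such a top arm, (9) and $A\le v_1+w$ give
$$\theta_a-B\ge\Delta_a-7w/\varepsilon\ge\eta_a.$$
By Lemma C.1(c), the arm is settled once $T_a\ge h_a$. Case 1 then applies.

*Case 3: arms with $\Delta_a<20w/\varepsilon$.* Let $K_w$ be the number of these arms. It suffices that $a$ be above $\theta_a-w/2$ and below $\theta_a+w/2$, because the point of $w\mathbb Z\cap[A,B]$ nearest to $\theta_a$ is then a position. We treat the first requirement.

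Assume $T_a\ge h_a$. Since $\eta_a\le w/4$, we have $Z_a^+(\theta_a-w/2)\ge c$. For $r<m\le K-k$, put
$$D=\theta_a-\min\{\theta_a-w/2,\ \bar v_m\}\ge w/2,\qquad \Delta'=u_1-v_{m^\circ}.$$
By (9) and (12), $\bar v_m\le v_{m^\circ}+2w+4\varepsilon\Delta'$. Together with $\theta_a\ge u_1-\Delta_a$, this gives
$$(1-4\varepsilon)\Delta'\le D+\Delta_a+2w\le45D/\varepsilon.$$
Let $\Delta_{[1]}\le\dots\le\Delta_{[K]}$ be the ordered gaps of all arms. Since $\Delta'\ge\Delta_{[m^\circ]}$, we obtain $D\ge\max\{w,\varepsilon\Delta_{[m^\circ]}\}/52$.

As $\eta_a\le D/2$, Lemma C.1(c) and (D2) give $Z_a^+(\theta_a-D)\ge c+T_aD^2/\kappa$. Also $m\le2m^\circ$. Hence $a$ has a position once $T_a$ is at least $h_a$ and at least
$$\kappa\max_{p\le K}\frac{\log_+(2p/r)}{\max\{w,\varepsilon\Delta_{[p]}\}^2}.$$
This quantity is at most
$$\frac\kappa{w^2}\log_+\frac{2K_w}r+\frac\kappa{\varepsilon^2}\max_{p\le K}\frac{\log_+(p/K_w)}{\Delta_{[p]}^2}.\tag{14}$$

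*Summation.* Let $g_a$ be the largest value of (14) over the rounds in which $a$ falls under Case 3 and starts unsettled. Put $g_a=0$ if there is no such round. An arm is pulled only while it lacks a position, so the stated bound on $T_a$ follows. We sum the two terms of (14) separately.

For the second term, suppose that $a$ has the $q$-th smallest gap. In Case 3 we have $q\le K_w$, so
$$\max_p\frac{\log_+(p/K_w)}{\Delta_{[p]}^2}\le\sum_{t=q}^K\frac1{t\,\Delta_{[t]}^2}.$$
The right side does not depend on the round, and its sum over $q$ is exactly $H$.

For the first term, fix $w$. Let $r_w(a)$ be the smallest rank at which $a$ starts a round unsettled at this resolution, if there is one. Settled arms stay settled, so by (13) the $t$-th smallest of these ranks is at least $t/6$. Therefore
$$\sum_a\log_+\frac{2K_w}{r_w(a)}\le\sum_{t\ge1}\log_+\frac{12K_w}t\le12K_w.$$
The resolutions form a geometric sequence, so
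$$\sum_w\frac{K_w}{w^2}=\sum_a\ \sum_{w>\varepsilon\Delta_a/20}w^{-2}\le\kappa\varepsilon^{-2}H.\qquad\square$$

### C.5 Proof of Theorem 4.2

**Correctness.** By Lemmas 4.1 and C.3, attempt $n$ returns a wrong set with probability at most $\varepsilon\delta2^{-n}$. Including the initial guess, the error probability is at most $(1-\varepsilon)\delta+\varepsilon\delta=\delta$. This argument does not involve $b$.

**One attempt succeeds on $\mathcal G$.** Consider Algorithm 1 with parameter $\delta$. Its last round is accepted with $r=1$. By Lemma C.4, no bottom arm has $x_a>A'$ in that round, so $S=\mathcal I$.

By (11) and its mirror image, the final resolution satisfies $\Delta\ge B-A-2w\ge w/(2\varepsilon)$. Thus (9), (11) and (12) yield
$$v_m\le\bar v_m\le v_{m^\circ}+4\varepsilon(u_1-v_{m^\circ}),\qquad u_m\ge\underline u_m\ge u_{m^\circ}-4\varepsilon(u_{m^\circ}-v_1).\tag{15}$$
In particular, these estimates lie in $(0,1)$.

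The final value of $\bar v_m$ equals $A'+w$ for some accepted round of rank $m$. In that round, all but at most $2m-2$ bottom arms had $x_j\le A'<B$, and hence $Z_j^-(\bar v_m)\ge c$. So Step 5 is passed.

**Cost of one attempt on $\mathcal G$.** By (15),
$$\tilde u_m-v_1\ge(1-\varepsilon)(1-4\varepsilon)(u_{m^\circ}-v_1)\ge(1-5\varepsilon)(u_{m^\circ}-v_1),$$
and the mirror inequality also holds. Parts (e) and (c) of Proposition 3.1 give
$$V(\tilde\theta,L')\le(1+\kappa\varepsilon)V(\theta,L)+\kappa H\log(1/\varepsilon).\tag{16}$$

Let $i$ be the top arm of rank $m$. By (15),
$$\theta_i-\tilde u_m\ge\varepsilon(\theta_i-\bar v_1)\ge\varepsilon(1-4\varepsilon)\Delta_i\ge\eta_i.$$
Lemma C.1(c) shows that the condition in Step 7 holds whenever $T_i\ge\max\{h_i,\gamma^2\tilde N_m^+\}$.

The ordered means of $\tilde\theta$ lie inward of those of $\theta$, and $L'\ge L$. Hence $F_i\le\tilde N_m^+$, by Proposition 3.1(d). Because the two stages share their samples, Lemma C.5 bounds the final count by
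$$T_i\le(1+\kappa\varepsilon)\tilde N_m^++h_i+g_i+1.$$

We now sum over all arms, using (16). The discarded rewards and the terms equal to $1$ total at most $\kappa H$. Also, $\mathbb E[s_a]\le1$ and Proposition 3.1(b) give
$$\mathbb E\sum_ah_a\le\kappa\varepsilon HL+\kappa R_\varepsilon\le\kappa\varepsilon V+\kappa R_\varepsilon.$$
So on $\mathcal G$ the attempt returns an answer, and its number $\sigma$ of samples satisfies
$$\mathbb E[\sigma\mathbf 1_{\mathcal G}]\le(1+\kappa\varepsilon)V(\theta,L)+\kappa R_\varepsilon.\tag{17}$$

**Interleaving.** Let $\sigma_n$ and $\mathcal G^{(n)}$ refer to attempt $n$. For this attempt, $L$ is replaced by $L+\log(1/\varepsilon)+n\log2$. By (17) and Proposition 3.1(c),
$$\mathbb E[\sigma_n\mathbf 1_{\mathcal G^{(n)}}]\le W_n:=(1+\kappa\varepsilon)V+\kappa nR_\varepsilon.$$
The first $t$ cycles use at most $t/(1-\varepsilon)$ samples. On $\mathcal G^{(n)}$, an answer is produced by cycle $\varepsilon^{-(n-1)}\sigma_n$. Split according to the first $n$ for which $\mathcal G^{(n)}$ occurs. By independence and Lemma C.2, the expected cost of the interleaved run is at most
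$$\frac1{1-\varepsilon}\sum_{n\ge1}\varepsilon^{2(n-1)}\varepsilon^{-(n-1)}W_n\le(1+\kappa\varepsilon)V+\kappa R_\varepsilon.$$
This run takes place with probability $1-(1-\varepsilon)\delta$, which is at most $(1+\varepsilon)(1-\delta)$ because $\delta\le1/2$. $\square$

### C.6 Proof of Corollary 4.3

Both $R_\varepsilon$ and $H\omega_\varepsilon(\Delta)$ are at most $\kappa\varepsilon^{-2}\log(1/\varepsilon)\,V/\xi=o(V)$. Theorem 2.1 gives the lower bound, and Theorem 4.2 gives the upper bound at $\theta$.

Let $\vartheta$ be in the support of $\Pi_\varepsilon(\theta)$. Up to relabelling, each mean has moved inward by at most $2\varepsilon\Delta_a$. Thus $\vartheta\in[b,1-b]^K$, and each gap is at least half its original value. The remainder $R_\varepsilon$ therefore grows by at most a constant factor. Proposition 3.1(e) gives $V(\vartheta,L)\le(1+\kappa\varepsilon)V(\theta,L)$. Applying Theorem 4.2 at $\vartheta$ proves the uniform upper bound.

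Case (i) follows from $V\ge HL/\kappa$. In case (ii), $d$ is bounded on $[b,1-b]^2$, so every floor is at least $\Lambda/\kappa$. Since $H\le K/\Delta^2$, the ratio $\xi$ is at least a positive constant times $\Lambda$. $\square$
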